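\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\OO{\mathbb{O}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\def\op{\mathrm{op}}
\def\dist{\mathrm{dist}}

\begin{document}

\title{The Optimal Order of Exact Penalty Thresholds in Bilinear Reformulations of Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yuan and Ghanem replace a binary constraint by convex constraints and one bilinear equality, and they propose the same device for the orthogonality constraint $X^TX=I_r$ on $n\times r$ matrices. The latter formulation has $nr$ auxiliary variables, and its penalty is exact for convex $L$-Lipschitz objectives once the parameter exceeds $2L$. We determine how far these two numbers can be lowered. We allow every penalty made of convex terms and a bilinear term in $m$ auxiliary variables, over an arbitrary compact convex lifting, with values in the same range $[0,2r]$ as theirs. Exactness refers to global minimizers, without side constraints. Let $n\ge2$ and $d=nr-r(r+1)/2$. For $m<d$, no finite threshold works for all objectives. For $m\ge d$, the least threshold is $\Theta\big(L/(1+\sqrt r\,(1-d/m))\big)$, with absolute constants. Hence the formulation of Yuan and Ghanem is optimal for its number of auxiliary variables, up to a constant factor, precisely when $n=\Omega(r^{3/2})$. The lower bound combines Milman's ellipsoid with an entropy argument along the heat flow. The matching construction is an existence result, and we do not claim that it is efficiently computable. For binary constraints, the best threshold with $n$ auxiliary variables in the same model is $\Theta(L/\sqrt n)$.
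\end{abstract}

\begin{table}[!h]
\centering
\caption{Bilinear reformulations of $X^TX=I_r$, with penalties scaled to $[0,2r]$. Here $d=nr-r(r+1)/2$.}
\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
Reformulation & Auxiliary variables & Threshold divided by $L$\\
\hline
Frobenius ball MPEC \cite{YG} & $nr$ & at most $2$\\
Spectral ball MPEC \cite{YG} & $nr$ & at most $1$\\
Negative square penalty \cite{EXPP} & $nr$ & at most $2$\\
\hline
Best possible [this paper] & fewer than $d$ & $\infty$\\
Best possible [this paper] & $d$ & $\Theta(1)$\\
Best possible [this paper] & $nr$ & $\Theta(\min\{1,\,n/r^{3/2}\})$\\
Best possible [this paper] & $2d$ or more & $\Theta(1/\sqrt r)$\\
\hline
\end{tabular}
\end{table}

\section{Introduction}

We study continuous reformulations of the problem
\begin{equation}\label{eq:main}
\min_X~f(X),\quad s.t.~X\in\OO\triangleq\{X\in\R^{n\times r}~|~X^TX=I_r\},
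\end{equation}
where $n\ge 2$, $1\le r\le n$, and $f$ is convex and $L$-Lipschitz in the Frobenius norm. Orthogonality constraints occur in principal component analysis, spectral clustering and Procrustes alignment. They are the matrix counterpart of binary constraints, with singular values in place of absolute values.

Yuan and Ghanem \cite{YG} treat binary programs as Mathematical Programs with Equilibrium Constraints (MPECs), with the penalty threshold $2L$. They also write down the matrix version of their reformulation and name its use as a direction for future work. Its penalized form is
\begin{equation}\label{eq:yg}
\min_{X,V}~f(X)+\rho\,(r-\la X,V\ra),\quad s.t.~X^TX\preceq I_r,~\|V\|_F^2\le r.
\end{equation}
This problem is convex in each of $X$ and $V$, and a short calculation shows that its global minimizers solve (\ref{eq:main}) when $\rho>2L$.

One may hope to improve (\ref{eq:yg}) by changing the set that contains $V$, by adding convex terms, or by coupling $V$ with a nonlinear encoding of $X$ that lives in a lifted convex set. We allow all of these changes at once and fix only two quantities. One is the number $m$ of auxiliary variables, which bounds the rank of the nonconvex term. The other is the range $[0,2r]$ of the penalty, since otherwise rescaling would lower any threshold.

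We make three contributions, summarized in Table \ref{tab:summary}. Let $d=nr-r(r+1)/2$ be the dimension of $\OO$. \textbf{(a)} We show that the best threshold for global exactness is determined, up to an absolute constant, by a problem about placing $\OO$ in a Euclidean ball. As a consequence, the Euclidean equilibrium constraint of \cite{YG}, applied to a suitable lifting with one more variable, is within a constant factor of any bilinear coupling. \textbf{(b)} We prove that a finite threshold requires $m\ge d$, and that it is then at least an absolute constant times
\[
\frac{L}{1+\sqrt r\,(1-d/m)}.
\]
For $n\ge r^{3/2}$, no lifting with $nr$ auxiliary variables therefore improves on (\ref{eq:yg}) by more than a constant factor. \textbf{(c)} We match this bound for all $m\ge d$, using convex sets for which we give no efficient description. For square matrices the gain over $2L$ is of order $\sqrt r$, with no additional auxiliary variables.

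Section \ref{sec:related} reviews earlier work, and Section \ref{sec:main} proves the bounds. Section \ref{sec:disc} treats augmented Lagrangians and binary constraints, and Section \ref{sec:conc} concludes. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\op}$ for the Euclidean, Frobenius and spectral norms. Distances to $\OO$ are Frobenius distances. The Schatten $4$-norm is $\|\Delta\|_4=\|\Delta^T\Delta\|_F^{1/2}$, and it satisfies $\|\Delta\|_4^2\le\|\Delta\|_F\|\Delta\|_{\op}$. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between lines. We often use $d\ge nr/4$.

\section{Related Work}\label{sec:related}

Two lines of research are relevant. The first proves exactness for a chosen penalty. For binary programs it goes back to Raghavachari \cite{Rag}, and it includes the MPECs of \cite{YG} and the sharp-peak functions of \cite{SP}. Extreme point pursuit \cite{EXPP} treats both binary and orthogonality constraints with a negative square penalty over the convex hull, using error bounds like those in our Lemma \ref{lem:eb}. Smooth and constraint dissolving penalties for orthogonality are developed in \cite{XL,HXLT,JXL}. These also transform the objective, so they lie outside our model. We know of no earlier lower bound on the threshold that holds for all lifted bilinear reformulations of $\OO$.

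The second line asks how much nonconvexity a formulation needs. Cevallos, Weltge and Zenklusen \cite{CWZ} bound the number of integer variables in small mixed-integer formulations. Lubin, Vielma and Zadik \cite{LVZ} obtain obstructions from midpoints of feasible points, an idea that we also use. One negative eigenvalue already makes quadratic programming NP-hard \cite{PV}, while a fixed number of them permits approximation by a grid in the concave directions \cite{Vav}. A count of this kind is enough for our remark on binary constraints. Our lower bound for $\OO$ instead compares the entropy of an encoding across scales.

Several of our tools are classical. The change of variables $u+v$ is due to Minty \cite{Minty}. Lemma \ref{lem:rd} is a Shannon-type rate-distortion bound, and Lemma \ref{lem:efro} is a case of Efroimovich's inequality \cite{Efro,ALPC}. Dimension bounds for Lipschitz decoding appear in the work of Wu and Verd\'u \cite{WV}. Lemma \ref{lem:color} combines the random partitions of \cite{CKR} with coloring by repeated covering, as in \cite{LR}.

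\section{Proposed Bounds and Constructions}\label{sec:main}

We first turn the search for a reformulation into a geometric problem. We then solve that problem from below and from above.

\subsection{Equivalent Geometric Problem}

\begin{definition}\label{def:ref}
A \emph{bilinear reformulation with $m$ auxiliary variables} consists of a compact convex set $\mathcal Y$ of any finite dimension, a compact convex set $\mathcal V\subset\R^m$, affine maps $X(y)\in\R^{n\times r}$ and $u(y)\in\R^m$, and continuous convex functions $\phi,\psi$, such that
\[
P(y,v)\triangleq\phi(y)-\la u(y),v\ra+\psi(v)
\]
takes values in $[0,2r]$ on $\mathcal Y\times\mathcal V$, and $\{X(y)~|~P(y,v)=0\text{ for some }v\}=\OO$.
\end{definition}

The \emph{threshold} $\tau$ of a reformulation is the infimum of the numbers $t\ge0$ with the following property. For every $L>0$, every convex $L$-Lipschitz $f$ and every $\rho>tL$, each global minimizer of $f(X(y))+\rho P(y,v)$ has $P=0$, and hence solves (\ref{eq:main}). We denote by $\tau^*(m)$ the infimum of $\tau$ over all reformulations with $m$ auxiliary variables. Empty infima are $\infty$. The next lemma is the usual link between exact penalties and error bounds.

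\begin{lemma}\label{lem:eb}
\textbf{Error Bound.} The threshold is the least $\tau$ such that $\dist(X(y),\OO)\le\tau P(y,v)$ on $\mathcal Y\times\mathcal V$. The threshold of (\ref{eq:yg}) is at most $2$.
\end{lemma}

\begin{proof}
(i) The error bound gives $f(X(y))+\rho P\ge\min_{\OO}f+(\rho-\tau L)P$, which implies exactness for $\rho>\tau L$. Conversely, fix $(y_0,v_0)$ and take $f=\|\cdot-X(y_0)\|_F$. Exactness at $\rho$ gives $\dist(X(y_0),\OO)=\min_\OO f\le\rho P(y_0,v_0)$.

(ii) Suppose that the singular values $\sigma_i$ of $X$ are at most $1$. Since $\dist(X,\OO)^2=\sum_i(1-\sigma_i)^2$, we have
\begin{equation}\label{eq:dist}
\tfrac12\|I_r-X^TX\|_F\le\dist(X,\OO)\le\|I_r-X^TX\|_F.
\end{equation}
The right side is at most $r-\|X\|_F^2$, and this is at most $2(r-\la X,V\ra)$ when $\|V\|_F^2\le r$.
\end{proof}

If the constraint on $V$ is $\|V\|_\op\le1$, then $r-\la X,V\ra\ge\sum_i(1-\sigma_i)$ and the threshold is at most $1$. The negative square penalty corresponds to $P=\frac12(r-2\la X,V\ra+\|V\|_F^2)\ge\frac12(r-\|X\|_F^2)$. This accounts for the upper part of Table \ref{tab:summary}.

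We call a map $z:\OO\to\R^m$ an \emph{encoding} if
\begin{equation}\label{eq:enc}
\|X-X'\|_4\le\|z(X)-z(X')\|_2\quad\text{for all }X,X'\in\OO.
\end{equation}
It need not be continuous. Its \emph{radius} is $\sup_X\|z(X)\|_2$, and $\mathcal R(m)$ is the infimum of all such radii.

We use two facts from geometry. First, a ball of radius $a\epsilon$ in $\R^m$ contains at least $a^m$ points at mutual distance at least $\epsilon$, because the $\epsilon$-balls around a maximal such set cover it. Second, Milman's theorem \cite{Mil}, \cite[Ch.~7]{Pis} provides $C_0\ge1$ with this property: for every origin-symmetric convex body $B\subset\R^m$ there is an invertible linear map $T$ such that $TB$ and its polar are each covered by at most $C_0^m$ Euclidean unit balls.

\begin{lemma}\label{lem:equiv}
\textbf{Reformulations and Encodings.} For every $m\ge1$,
\[
c\,\mathcal R(m)^2/r\le\tau^*(m)\le2\,\mathcal R(m)^2/r.
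\]
\end{lemma}

\begin{proof}
(i) Let $z$ be an encoding of radius $R<\infty$. Let $\mathcal Y$ be the closed convex hull of the triples $(X,z(X),\|z(X)\|_2^2)$, and let $\mathcal V$ be the ball of radius $R$. For $y=(\bar X,\bar z,q)$, put $X(y)=\bar X$ and
\[
P(y,v)=\frac r{2R^2}\big(q-2\la\bar z,v\ra+\|v\|_2^2\big).
\]
View a convex combination of triples as an expectation over a random $X\in\OO$, and let $X'$ be an independent copy. Then $P=\frac r{2R^2}\E\|z(X)-v\|_2^2\in[0,2r]$. Moreover $I_r-\bar X^T\bar X=\frac12\E(X-X')^T(X-X')$. By (\ref{eq:dist}) and (\ref{eq:enc}),
\begin{equation}\label{eq:var}
\dist(\bar X,\OO)\le\tfrac12\E\|X-X'\|_4^2\le\tfrac12\E\|z(X)-z(X')\|_2^2=q-\|\bar z\|_2^2\le\frac{2R^2}rP(y,v).
\end{equation}
These bounds on $P$ and on $\dist(\bar X,\OO)$ extend to the closure. Each $X\in\OO$ attains $P=0$ at its own triple with $v=z(X)$. Thus we have a reformulation with $\tau\le2R^2/r$.

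(ii) Now take a reformulation with $\tau<\infty$. For all $y,y'\in\mathcal Y$ and $v,v'\in\mathcal V$,
\begin{equation}\label{eq:cross}
\la u(y)-u(y'),v-v'\ra=P(y,v')+P(y',v)-P(y,v)-P(y',v')\in[-4r,4r].
\end{equation}
For each $X\in\OO$, choose a zero $(y_X,v_X)$ of $P$ with $X(y_X)=X$, and put $u_X=u(y_X)$. Let $\Delta=X-X'$ and $M=(X+X')/2$. Since $I_r-M^TM=\Delta^T\Delta/4$, we obtain
\begin{equation}\label{eq:mid}
\tfrac18\|\Delta\|_4^2\le\dist(M,\OO)\le\tau P\big(\tfrac12(y_X+y_{X'}),v_{X'}\big)\le\tfrac\tau2P(y_X,v_{X'}),
\end{equation}
using (\ref{eq:dist}), Lemma \ref{lem:eb} and convexity in $y$. Adding the same inequality with $X$ and $X'$ exchanged gives $\|\Delta\|_4^2\le2\tau\la u_X-u_{X'},v_X-v_{X'}\ra$.

Fix $X_0\in\OO$ and set $\hat u_X=(u_X-u_{X_0})/(2\sqrt r)$ and $\hat v_X=(v_X-v_{X_0})/(2\sqrt r)$. Together with (\ref{eq:cross}), we get
\begin{equation}\label{eq:mono}
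|\la\hat u_X,\hat v_{X'}\ra|\le1,\qquad \frac{\|\Delta\|_4^2}{8r\tau}\le\la\hat u_X-\hat u_{X'},\hat v_X-\hat v_{X'}\ra\le1.
\end{equation}

(iii) Let $B$ be the closed convex hull of the vectors $\pm\hat u_X$ and a sufficiently small ball at the origin. Its polar contains every $\hat v_X$. Apply Milman's map $T$ to the $\hat u_X$ and its inverse transpose to the $\hat v_X$. This preserves (\ref{eq:mono}). Now $\OO$ splits into at most $C_0^{2m}$ classes, on each of which $w_X=\hat u_X+\hat v_X$ stays in a ball of radius $2$.

Translate each of these balls, together with its points $w_X$, so that the centers are at least $6$ apart and have norm at most $6C_0^2$. Then every pair satisfies
\[
\|w_X-w_{X'}\|_2^2\ge4\la\hat u_X-\hat u_{X'},\hat v_X-\hat v_{X'}\ra.
\]
Within a class this is the inequality $\|a+b\|_2^2\ge4\la a,b\ra$. Between classes the left side is at least $4$ and the right side is at most $4$. By (\ref{eq:mono}), $z(X)=\sqrt{2r\tau}\,w_X$ is an encoding of radius at most $\sqrt{2r\tau}\,(6C_0^2+2)$.
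\end{proof}

\subsection{Lower Bound}

The plan is to encode a random matrix, move the code a short distance so that its law becomes smooth, and decode it with added noise. If the radius were small, the result would approximate the matrix better than its information content allows.

We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $J(Y)=\E\|\nabla\ln p(Y)\|_2^2$ for the Fisher information of a vector with density $p$. For a bounded random vector $Z\in\R^m$ and an independent standard Gaussian $G$, put $Y_s=Z+\sqrt s\,G$. We quote three results.

\noindent\textbf{(a) De Bruijn's identity} \cite{Stam,Carlen}. For $s>0$, $\frac{\mathrm d}{\mathrm ds}h(Y_s)=\frac12J(Y_s)$.

\noindent\textbf{(b) Stam's inequality} \cite{Stam,Carlen}. If $Y\in\R^m$ has a positive locally Lipschitz density, a finite second moment and $J(Y)<\infty$, then $h(Y)\ge\frac m2\ln(2\pi e\,m/J(Y))$.

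\noindent\textbf{(c) Speed of the heat flow} \cite[Thm.~8.3.1]{AGS}. There is a coupling $(Z,Y)$ in which $Y$ has the law of $Y_s$ and $(\E\|Y-Z\|_2^2)^{1/2}\le\frac12\int_0^s\sqrt{J(Y_a)}\,\mathrm da$. This is the cited bound for the continuity equation with velocity $-\frac12\nabla\ln p_a$, where $p_a$ is the density of $Y_a$.

The first lemma gives the information needed to approximate a random point of $\OO$. It is proved in Appendix A.

\begin{lemma}\label{lem:rd}
Let $X$ be uniform on $\OO$ and let $D>0$. If a random matrix $W$ satisfies $\E\|X-W\|_F^2\le D$, then $I(X;W)\ge\frac d2\ln\frac r{8eD}$.
\end{lemma}

The second lemma limits the information in a noisy observation of a smooth vector.

\begin{lemma}\label{lem:efro}
Let $Y$ have the law of $Y_s$ for some $s>0$. Let $F$ be a Lipschitz map on $\R^m$ whose Jacobian satisfies $\|F'\|_F^2\le\Lambda$ almost everywhere. Let $W=F(Y)+\sqrt t\,G'$ with $t>0$ and $G'$ an independent standard Gaussian. Then
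\[
I(Y;W)\le h(Y)+\frac m2\ln\frac{J(Y)+\Lambda/t}{2\pi e\,m}.
\]
\end{lemma}

\begin{proof}
The conditional density of $Y$ given $W=w$ has logarithmic gradient $\nabla\ln p(y)+F'(y)^T(w-F(y))/t$. At $(Y,W)$, the second term has mean zero given $Y$ and mean square at most $\Lambda/t$. So the conditional Fisher information is at most $J(Y)+\Lambda/t$ on average. Apply (b) to each conditional law, average by Jensen's inequality, and use $I(Y;W)=h(Y)-h(Y|W)$.
\end{proof}

The third lemma selects the amount of smoothing. Its point is that one scale makes both the Fisher information and the squared displacement smaller, by a factor $\theta$, than the general bounds $m/s$ and $ms$.

\begin{lemma}\label{lem:smooth}
\textbf{Choice of Scale.} Let $\|Z\|_2\le R$ and $\theta>0$. Suppose that $h(Y_s)-\frac{m\theta}2\ln s\to+\infty$ as $s\to0$. Then there are $\lambda\in(0,1]$ and a coupling $(Z,Y)$ such that $Y$ has the law of $Y_s$ for $s=\lambda R^2/m$, and
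\[
h(Y)\le\frac m2\ln\frac{4\pi eR^2}m+\frac{m\theta}2\ln\lambda,\qquad J(Y)\le\frac{m\theta}s,\qquad\E\|Y-Z\|_2^2\le m\theta s.
\]
\end{lemma}

\begin{proof}
Put $s_0=R^2/m$. By assumption, the continuous function $a\mapsto h(Y_a)-\frac{m\theta}2\ln a$ attains its minimum over $(0,s_0]$ at some $s=\lambda s_0$. Hence
\begin{equation}\label{eq:sun}
h(Y_s)-h(Y_a)\le\frac{m\theta}2\ln\frac sa\quad\text{for all }0<a\le s_0.
\end{equation}
(i) We have $\E\|Y_{s_0}\|_2^2\le2R^2$, so $h(Y_{s_0})\le\frac m2\ln(4\pi eR^2/m)$. Taking $a=s_0$ in (\ref{eq:sun}) gives the first bound.

(ii) By (a) and (\ref{eq:sun}), $\int_a^sJ(Y_{a'})\,\mathrm da'\le m\theta\ln(s/a)$ for $a<s$. Dividing by $s-a$ and letting $a\to s$ gives the second bound.

(iii) Fubini's theorem and the inequality in (ii) give
\[
\int_0^s\sqrt a\,J(Y_a)\,\mathrm da=\int_0^s\frac1{2\sqrt a}\int_a^sJ(Y_{a'})\,\mathrm da'\,\mathrm da\le\int_0^s\frac{m\theta\ln(s/a)}{2\sqrt a}\,\mathrm da=2m\theta\sqrt s.
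\]
Since $\int_0^sa^{-1/2}\mathrm da=2\sqrt s$, the Cauchy--Schwarz inequality yields $(\int_0^s\sqrt{J(Y_a)}\,\mathrm da)^2\le4m\theta s$. The coupling in (c) then satisfies the third bound.
\end{proof}

\begin{theorem}\label{thm:lower}
\textbf{Lower Bound on the Threshold.} If $m<d$, then $\tau^*(m)=\infty$. If $m\ge d$, then
\[
\tau^*(m)\ge\frac c{1+\sqrt r\,(1-d/m)}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:equiv}, it suffices to consider an encoding $z$ of radius $R<\infty$. Let $A$ be the closure of $z(\OO)$. The inverse of $z$ extends to a surjection $\Phi:A\to\OO$ that is $1$-Lipschitz from $\|\cdot\|_2$ to $\|\cdot\|_4$. A continuous surjection between compact metric spaces has a Borel right inverse. So there is a random vector $Z\in A$ for which $X=\Phi(Z)$ is uniform on $\OO$.

(i) We first extend $\Phi$ to $\R^m$. Fix an integer $1\le b\le r$, and split the columns into at most $2r/b$ groups of size at most $b$. For a group $\Gamma$ and any matrix $\Delta$,
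\[
\|\Delta_\Gamma\|_F^2=\sum_{j\in\Gamma}(\Delta^T\Delta)_{jj}\le\sqrt b\,\|\Delta\|_4^2.
\]
Thus each group of columns of $\Phi$ is a $b^{1/4}$-Lipschitz map between Euclidean spaces. By Kirszbraun's theorem \cite{Kir}, it extends to $\R^m$ with the same constant. Extending the groups separately gives a map $F$ that equals $\Phi$ on $A$ and satisfies
\begin{equation}\label{eq:F}
\|F(y)-F(y')\|_F^2\le\frac{2r}{\sqrt b}\|y-y'\|_2^2,\qquad\|F'\|_F^2\le\Lambda\triangleq nr\sqrt b\quad\text{a.e.}
\end{equation}
The second bound holds because each of the $nr$ entries of $F$ is $b^{1/4}$-Lipschitz.

(ii) We next show that $m\ge d$. By (\ref{eq:F}), $\E\|F(Y_s)-X\|_F^2\le2rms$. Data processing and Lemma \ref{lem:rd} give
\[
h(Y_s)-\frac m2\ln(2\pi es)=I(Z;Y_s)\ge I(X;F(Y_s))\ge\frac d2\ln\frac1{16e\,ms}.
\]
Hence $h(Y_s)-\frac{m-d}2\ln s$ is bounded below. As $h(Y_s)$ is bounded above for $s\le1$, this forces $m\ge d$.

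(iii) Now choose
\[
\theta=\frac{m-d+1}m\in(0,1],\qquad b=\lceil r\theta^2\rceil.
\]
We claim that $R^2\ge cr/\sqrt b$. Applying (\ref{eq:enc}) to $X$ and $-X$ gives $R^2\ge\sqrt r$. This proves the claim when $\theta>1/2$, because then $\sqrt b>\sqrt r/2$.

Assume $\theta\le1/2$, so that $m\le2(d-1)$. By (ii), the hypothesis of Lemma \ref{lem:smooth} holds. Take $\lambda$, $s$ and $Y$ from that lemma, and put
\[
\xi=\frac\theta\lambda,\qquad t=\frac{\Lambda s}{m\theta},\qquad W=F(Y)+\sqrt t\,G',
\]
where $G'$ is a standard Gaussian matrix independent of $(Z,Y)$. The error of $W$ satisfies
\begin{equation}\label{eq:error}
\E\|W-X\|_F^2\le\frac{2r}{\sqrt b}\,m\theta s+nrt=\frac{R^2}\xi\left(\frac{2r\theta^2}{\sqrt b}+\sqrt b\,\frac{n^2r^2}{m^2}\right)\le\frac{18\sqrt b\,R^2}\xi,
\end{equation}
where the last step uses $r\theta^2\le b$ and $nr\le4m$.

For its information content, note that $J(Y)+\Lambda/t\le2m\theta/s$. Therefore
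\[
I(X;W)\le I(Y;W)\le\frac m2\ln(4\xi)+\frac{m\theta}2\ln\lambda\le\frac m2\ln4+\frac{d-1}2\ln\xi\le\frac{d-1}2\ln(16\xi).
\]
Here the first step is data processing. The second uses Lemmas \ref{lem:efro} and \ref{lem:smooth}. The third uses $\lambda\le1/\xi$ and $m(1-\theta)=d-1$, and the last uses $m\le2(d-1)$. Since $I(X;W)\ge0$ and $d>1$, we have $16\xi\ge1$, and so $I(X;W)\le\frac d2\ln(16\xi)$.

On the other hand, Lemma \ref{lem:rd} and (\ref{eq:error}) give
\[
I(X;W)\ge\frac d2\ln\frac{r\xi}{144e\sqrt b\,R^2}.
\]
The unknown scale $\xi$ cancels, and we obtain $R^2\ge r/(2304e\sqrt b)$. This proves the claim.

(iv) Finally, $m\ge nr/4\ge r/2$ gives $\sqrt b\le1+\theta\sqrt r\le3+\sqrt r\,(1-d/m)$. The theorem follows from the claim and Lemma \ref{lem:equiv}.
\end{proof}

\subsection{Matching Construction}

Our encoding has two parts. The first $d$ coordinates control the Frobenius distance. The other $m-d$ coordinates detect differences that are concentrated on few singular values. The first part is supplied by the following lemma, proved in Appendix B.

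\begin{lemma}\label{lem:chart}
There is a map $z_0:\OO\to\R^d$ with $\|z_0(X)\|_2\le13\sqrt r$ and $\|X-X'\|_F\le\|z_0(X)-z_0(X')\|_2$ for all $X,X'\in\OO$.
\end{lemma}

The second part records colors of rescaled copies of $X$.

\begin{lemma}\label{lem:color}
\textbf{Coloring.} Let $r^{-1/2}\le\theta\le1$. There is a coloring $\chi$ of $\R^{n\times r}$ with at most $2^{C_1\theta nr}$ colors such that
\[
\chi(U)=\chi(U')~\text{ and }~\|U-U'\|_F\le\theta\sqrt r\quad\Longrightarrow\quad\|U-U'\|_\op\le13.
\]
\end{lemma}

\begin{proof}
Put $N=nr$ and $K=\{U~|~\|U\|_F\le\sqrt r,~\|U\|_\op\le6\}$.

(i) A standard Gaussian $n\times r$ matrix satisfies $\E\|G\|_\op\le\sqrt n+\sqrt r\le 2\sqrt n$ \cite{DS} and $\E\|G\|_F\ge\sqrt{2N/\pi}$. Its direction is independent of its Frobenius norm. So a uniform point of the Frobenius ball of radius $\sqrt r$ has expected spectral norm at most $\sqrt{2\pi}<3$. By Markov's inequality, $K$ fills at least half of this ball.

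(ii) Draw an infinite sequence of independent uniform centers in the torus $\R^N/(10N\mathbb Z)^N$. Assign each point to the first center within Frobenius distance $(1+2\theta)\sqrt r$. Call the point \emph{kept} if its offset from that center lies in $K$. The offset is uniform in the ball of radius $(1+2\theta)\sqrt r$, so a given point is kept with probability at least $\frac12e^{-2\theta N}$.

Suppose that $U,U'\in\R^N$ are kept and $\|U-U'\|_F\le2\theta\sqrt r$. Each is within $(1+2\theta)\sqrt r$ of the center of the other, so they have the same center. Thus $U-U'$ is congruent on the torus to an element of $K-K$. Both have Frobenius norm at most $2\sqrt r$, so they are equal, and $\|U-U'\|_\op\le12$.

(iii) The grid $N^{-1}\mathbb Z^N$ has $(10N^2)^N$ points in the torus. Repeat (ii) independently $M=\lfloor2e^{2\theta N}N\ln(10N^2)\rfloor+1$ times. By the union bound, with positive probability every grid point is kept in some repetition. Fix such an outcome, and color each grid point by the first repetition that keeps it. Since $\theta N\ge\sqrt N$, we have $M\le2^{C_1\theta N}$ for a suitable $C_1$.

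Give every matrix the color of a nearest grid point. Rounding changes a difference of two matrices by at most $1\le\theta\sqrt r$ in the Frobenius norm. Hence (ii) gives the bound $12+1$.
\end{proof}

\begin{algorithm}[!h]
\caption{Definition of the encoding, for $k=m-d\ge4C_1\theta nr$ and $r^{-1/2}\le\theta\le1$}
\label{alg:enc}
(S.0) Take $\chi$ from Lemma \ref{lem:color}. There are at most $2^k$ quadruples of colors. Assign to them points of the unit ball of $\R^k$ at mutual distance at least $1/2$.

(S.1) For $X\in\OO$ and $j\ge1$, put $\chi_j(X)=\chi(2^{j+3}X)$.

(S.2) For $i\ge0$, let $a_i(X)$ be the point assigned to $(\chi_{4i+1}(X),\dots,\chi_{4i+4}(X))$. Put $z_1(X)=\sum_{i\ge0}16^{-i}a_i(X)$.

(S.3) Put $\tilde z(X)=(z_0(X),\sqrt r\,z_1(X))\in\R^m$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
\textbf{Matching Upper Bound.} For every $m\ge d$,
\[
\tau^*(m)\le\frac C{1+\sqrt r\,(1-d/m)}.
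\]
\end{theorem}

\begin{proof}
Put $\theta=\min\{1,(m-d)/(4C_1nr)\}$. Since $nr\le4m$, we have $\theta\ge c(1-d/m)$. By Lemma \ref{lem:equiv}, it suffices to prove $\mathcal R(m)^2\le Cr/\max\{1,\theta\sqrt r\}$.

(i) Suppose that $\theta<r^{-1/2}$. As $\|\cdot\|_4\le\|\cdot\|_F$, the map $z_0$ padded with zeros is an encoding of radius at most $13\sqrt r$.

(ii) Otherwise use Algorithm \ref{alg:enc}. We have $\|z_1(X)\|_2\le2$, so $\|\tilde z(X)\|_2^2\le173r$. Let $\Delta=X-X'\ne0$ and $\delta=\|\tilde z(X)-\tilde z(X')\|_2$. Lemma \ref{lem:chart} gives $\|\Delta\|_F\le\delta$. We claim that
\begin{equation}\label{eq:op}
\|\Delta\|_\op\le\frac{32\,\delta}{\theta\sqrt r}.
\end{equation}
Choose $j\ge1$ with $2^{1-j}<\|\Delta\|_\op\le2^{2-j}$, so that $\|2^{j+3}\Delta\|_\op>16$.

If $\chi_j(X)=\chi_j(X')$, then Lemma \ref{lem:color} forces $2^{j+3}\|\Delta\|_F>\theta\sqrt r$. Hence $\|\Delta\|_\op\le2^{2-j}<32\|\Delta\|_F/(\theta\sqrt r)$, which gives (\ref{eq:op}).

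If $\chi_j(X)\ne\chi_j(X')$, let $i$ be the first index with $a_i(X)\ne a_i(X')$. Then $4i+1\le j$, and
\[
\|z_1(X)-z_1(X')\|_2\ge16^{-i}\Big(\frac12-\frac2{15}\Big)\ge\frac{2^{1-j}}3\ge\frac{\|\Delta\|_\op}6.
\]
So $\|\Delta\|_\op\le6\delta/\sqrt r$, which again gives (\ref{eq:op}).

It follows that $\|\Delta\|_4^2\le\|\Delta\|_F\|\Delta\|_\op\le32\delta^2/(\theta\sqrt r)$. Thus a multiple of $\tilde z$ is an encoding with squared radius at most $32\cdot173\,r/(\theta\sqrt r)$.
\end{proof}

At $m=nr$ we have $1-d/m=(r+1)/(2n)$, so the two theorems give the following answer for (\ref{eq:yg}).

\begin{corollary}\label{cor:yg}
\textbf{Optimality for Tall Matrices.} We have $\tau^*(nr)=\Theta(\min\{1,n/r^{3/2}\})$. Within Definition \ref{def:ref}, the threshold $2L$ is optimal up to a constant factor for $nr$ auxiliary variables if and only if $n=\Omega(r^{3/2})$.
\end{corollary}

\section{Discussions}\label{sec:disc}

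\textbf{The Euclidean Constraint vs.\ Other Couplings.} The authors of \cite{YG} chose a single equilibrium constraint with $v$ in a Euclidean ball on experimental grounds. After lifting, this choice loses at most a constant factor and one variable. Given any reformulation with finite threshold $\tau$, Lemma \ref{lem:equiv} produces an encoding with $R^2\le Cr\tau$. To the set $\mathcal Y$ in part (i) of its proof, add a scalar $\omega$ with $\omega^2\le R^2-q$, and put $u=\sqrt r\,(\bar z,\omega)/R$. For $v\in\R^{m+1}$ with $\|v\|_2^2\le r$, (\ref{eq:var}) gives
\[
r-\la u,v\ra\ge\tfrac12(r-\|u\|_2^2)\ge\frac r{2R^2}(q-\|\bar z\|_2^2)\ge\frac r{2R^2}\dist(\bar X,\OO).
\]
Each $X\in\OO$ attains $\la u,v\ra=r$ at its own triple, with $\omega^2=R^2-q$ and $v=u$. So this MPEC has threshold $O(\tau)$.

\textbf{Augmented Lagrangians.} The alternating direction method of \cite{YG} uses $\rho P+\frac\alpha2P^2$ with $\rho,\alpha\ge0$. This is at most $(\rho+\alpha r)P$. If it is globally exact for all convex $L$-Lipschitz objectives, the test function $L\|\cdot-X(y_0)\|_F$ gives $L\,\dist(X(y_0),\OO)\le(\rho+\alpha r)P(y_0,v_0)$. Hence $\rho+\alpha r\ge\tau^*(m)L$, and Theorem \ref{thm:lower} applies to this sum.

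\textbf{Comparison with Binary Constraints.} Define $\tau^*_{\rm bin}(m)$ in the same way for $\{-1,+1\}^n$, with penalty range $[0,2n]$ and no side constraints. The MPEC of \cite{YG} gives $\tau^*_{\rm bin}(n)\le2$. A finite set needs only a packing argument, and here that bound is far from optimal.

\begin{corollary}\label{cor:bin}
For $n\ge2$ and $1\le m\le n$,
\[
c\max\left\{\frac1{\sqrt n},~\frac{4^{n/m}}n\sqrt{\frac m{\log_2(2n)}}\right\}\le\tau^*_{\rm bin}(m)\le\frac{8\cdot4^{n/m}}{\sqrt n}.
\]
In particular, $\tau^*_{\rm bin}(n)=\Theta(1/\sqrt n)$, and the least $m$ with $\tau^*_{\rm bin}(m)\le2$ is $(4+o(1))\,n/\log_2n$.
\end{corollary}

\begin{proof}
Identify vectors with diagonal matrices and put $r=n$. For diagonal matrices of spectral norm at most $1$, (\ref{eq:dist}) also holds for the distance to the diagonal sign matrices. So the proofs of Lemmas \ref{lem:eb} and \ref{lem:equiv} apply unchanged. Two sign vectors at Hamming distance $k$ have $\|\Delta\|_4=2k^{1/4}$.

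(i) A ball of radius $2n^{1/4}2^{n/m}$ contains $2^n$ points at mutual distance at least $2n^{1/4}$. This gives the upper bound.

(ii) Antipodal vectors force $R\ge n^{1/4}$ for every encoding. Put $k=\lfloor m/\log_2(2n)\rfloor<n$. A Hamming ball of radius $k$ has at most $(n+1)^k\le2^m$ points. A greedy choice therefore gives at least $2^{n-m}$ vectors at mutual Hamming distance greater than $k$. The open balls of radius $a=(k+1)^{1/4}\le R$ around their codes are disjoint and lie in the ball of radius $2R$. Hence $2^{n-m}\le(2R/a)^m$, that is, $R\ge a\,2^{n/m}/4$. This gives the lower bound.

(iii) Fix $\epsilon>0$. As $n\to\infty$, the upper bound tends to $0$ for $m\ge(4+\epsilon)n/\log_2n$, and the lower bound tends to $\infty$ uniformly for $m\le(4-\epsilon)n/\log_2n$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

We have determined, up to absolute constants, the least threshold for global exactness of a normalized bilinear penalty for orthogonality constraints, for every number of auxiliary variables. With $nr$ auxiliary variables, the threshold $2L$ can be lowered by an unbounded factor exactly when $n/r^{3/2}\to0$.

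Two questions remain open. \textbf{(i)} The lower bound holds for convex sets of any complexity, while the construction uses a random coloring at infinitely many scales. We do not know whether semidefinite constraints of polynomial size can attain the same order. \textbf{(ii)} Our results concern global minimizers. The corresponding thresholds for local minimizers, and for the limits of alternating minimization, are not addressed here.

\section*{Appendix A: Proof of Lemma \ref{lem:rd}}

Let $x$ be uniform on the unit sphere of a subspace of $\R^n$ of dimension $k+1\ge2$, and let $w\in\R^n$. The part of this sphere within distance $\epsilon$ of $w$ lies on the boundary of a convex subset of a $(k+1)$-dimensional ball of radius $\epsilon$. Surface area is monotone under inclusion of convex sets, so $\Pr[\|x-w\|_2\le\epsilon]\le\epsilon^k$. For $\beta>0$ this gives
\[
\E e^{-\beta\|x-w\|_2^2}\le\int_0^\infty e^{-a}(a/\beta)^{k/2}\,\mathrm da\le\beta^{-k/2}\sqrt{k!}\le(n/\beta)^{k/2},
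\]
where the middle step is the Cauchy--Schwarz inequality. The final bound is trivial for $k=0$.

Given the earlier columns, column $j$ of $X$ is uniform on such a sphere with $k=n-j$. Since $\sum_{j=1}^r(n-j)=d$, every fixed matrix $W_0$ satisfies $\E e^{-\beta\|X-W_0\|_F^2}\le(n/\beta)^{d/2}$.

Now use the variational inequality $\mathrm{KL}(\mu\|\nu)\ge\E_\mu g-\ln\E_\nu e^g$, with $\mu$ the law of $(X,W)$, $\nu$ the product of its marginals, and $g=-\beta\|X-W\|_F^2$. It gives $I(X;W)\ge-\beta D+\frac d2\ln(\beta/n)$. With $\beta=d/(2D)$, the right side is $\frac d2\ln\frac d{2enD}\ge\frac d2\ln\frac r{8eD}$. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:chart}}

Let $E$ consist of the first $r$ columns of $I_n$. By the CS decomposition (see \cite{EAS}), the column space of $X\in\OO$ equals that of $e^{\Omega}E$, where
\[
\Omega=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},\qquad B\in\R^{(n-r)\times r},\qquad\|B\|_\op\le\pi/2.
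\]
Every orthogonal $r\times r$ matrix has the form $e^SD_\pm$, where $S$ is skew-symmetric, $\|S\|_\op\le\pi$, and $D_\pm=\mathrm{diag}(\pm1,1,\dots,1)$. Hence $X=e^\Omega Ee^SD_\pm$. Fix one such representation for each $X$.

Let $a(X)$ list the entries of $B$ and the entries of $S$ above the diagonal. There are $(n-r)r+r(r-1)/2=d$ of them, and $\|a(X)\|_2^2\le r\pi^2/4+r\pi^2/2\le9r$.

The identity $e^S-e^{S'}=\int_0^1e^{tS}(S-S')e^{(1-t)S'}\mathrm dt$ shows that the exponential is $1$-Lipschitz on skew-symmetric matrices in the Frobenius norm. So if $X$ and $X'$ have the same sign,
\[
\|X-X'\|_F\le\|\Omega-\Omega'\|_F+\|S-S'\|_F\le2\|a(X)-a(X')\|_2.
\]
Put $z_0(X)=2a(X)\pm7\sqrt r\,e_1$ according to the sign, where $e_1$ is the first coordinate vector. Then $\|z_0(X)\|_2\le13\sqrt r$. Codes with different signs are at least $2\sqrt r$ apart, and $2\sqrt r$ is the diameter of $\OO$. \qed

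\begin{thebibliography}{99}
\bibitem{YG} G. Yuan and B. Ghanem. Binary optimization via mathematical programming with equilibrium constraints. arXiv:1608.04425, 2016.
\bibitem{EXPP} J. Liu, Y. Liu, W.-K. Ma, M. Shao, and A. M.-C. So. Extreme point pursuit, Part I: A framework for constant modulus optimization. arXiv:2403.06506, 2024.
\bibitem{Rag} M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. \emph{Operations Research}, 17, 1969.
\bibitem{SP} S. Zhou, S. Li, H. Zhang, and Z. Luo. Sharp-peak functions for exactly penalizing binary integer programming. arXiv:2509.00895, 2025.
\bibitem{XL} N. Xiao and X. Liu. Solving optimization problems over the Stiefel manifold by smooth exact penalty function. arXiv:2110.08986, 2021.
\bibitem{HXLT} X. Hu, N. Xiao, X. Liu, and K.-C. Toh. A constraint dissolving approach for nonsmooth optimization over the Stiefel manifold. arXiv:2205.10500, 2022.
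\bibitem{JXL} L. Jiang, N. Xiao, and X. Liu. A smooth locally exact penalty method for optimization problems over generalized Stiefel manifolds. arXiv:2602.05631, 2026.
\bibitem{CWZ} A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. arXiv:1712.02176, 2017.
\bibitem{LVZ} M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. \emph{Mathematics of Operations Research}, 47, 2022.
\bibitem{PV} P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{Journal of Global Optimization}, 1, 1991.
\bibitem{Vav} S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57, 1992.
\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29, 1962.
\bibitem{Efro} S. Yu. Efroimovich. Information contained in a sequence of observations. \emph{Problems of Information Transmission}, 15, 1979.
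\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. In \emph{ISIT}, 2019.
\bibitem{WV} Y. Wu and S. Verd\'u. R\'enyi information dimension: Fundamental limits of almost lossless analog compression. \emph{IEEE Transactions on Information Theory}, 56, 2010.
\bibitem{CKR} G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
\bibitem{LR} D. G. Larman and C. A. Rogers. The realization of distances within sets in Euclidean space. \emph{Mathematika}, 19, 1972.
\bibitem{Mil} V. D. Milman. In\'egalit\'e de Brunn--Minkowski inverse et applications \`a la th\'eorie locale des espaces norm\'es. \emph{C. R. Acad. Sci. Paris S\'er. I}, 302, 1986.
\bibitem{Pis} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
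\bibitem{Stam} A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control}, 2, 1959.
\bibitem{Carlen} E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{Journal of Functional Analysis}, 101, 1991.
\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{Kir} M. D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fundamenta Mathematicae}, 22, 1934.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\bibitem{EAS} A. Edelman, T. A. Arias, and S. T. Smith. The geometry of algorithms with orthogonality constraints. \emph{SIAM Journal on Matrix Analysis and Applications}, 20, 1998.
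\end{thebibliography}

\end{document}
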